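# Choice of kernel order for densities with singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a univariate density that is analytic except at finitely many points. The density is assumed to extend, with power bounds, to a region with finitely connected components that contains sectors at those points and half-strips at infinity. The single order of a kernel is replaced by orders assigned to points of the upper half-plane. For bounded densities we obtain the asymptotic local minimax mean integrated squared error, with its constant, in terms of harmonic measure. It is of size $n^{-1}\log n$ if the density vanishes like a power at its singular points, and can be of size $n^{-1}(\log n)^2$ otherwise. One cross-validated estimator attains it without knowing the region or the singular points. For square integrable densities with infinite peaks of power type we obtain the minimax rate, when the class is known.

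*Key words and phrases.* Cross validation, harmonic measure, local minimax risk, piecewise analytic density, variable-order kernel.

## 1. Introduction

Hall and Marron (1988) asked what the order of a kernel should be, and whether the data can choose it. They showed that when the characteristic function decays like $|t|^{-\alpha}$, the best order in their family is finite and the mean integrated squared error (MISE) is of size $n^{-(2\alpha-1)/(2\alpha)}$. They also showed that cross validation selects order and bandwidth well, over a restricted range of bandwidths. Rigollet (2006) and Dalelane (2005) later let the data choose among all kernels with monotone Fourier transform. By the bound of Watson and Leadbetter (1963), however, no nonrandom convolution kernel improves the rate.

The example given by Hall and Marron is the gamma density with shape $\alpha$. It is analytic except at one point, and that point alone dictates the finite order and the slow rate. The beta, Weibull, lognormal, Pareto and Laplace densities, and their finite mixtures, also have only finitely many singular points. For such densities the order should vary from place to place. This paper determines how it should vary, what is gained, and whether the data can make the choice.

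We use a sinc kernel whose phase is determined by orders placed in the upper half-plane. Let $f$ be bounded and analytic in a region $\Omega$, under the conditions of Section 2. We prove that, to first order, the local minimax MISE over all estimators is

$$
\frac1{2\pi n}\int f(x)\,\nu(x)\log_+\{n\rho(x)\}\,dx .
$$

Here $\rho$ is the distance to the singular points, truncated at 1, and $\nu$ is the normal derivative of a harmonic measure in $\Omega$. Least squares cross validation over a fixed list of kernels attains this value for all such regions simultaneously. Thus there is no first-order cost for not knowing the number or the positions of the singular points. For every gamma density with $\alpha>1$, the cross-validated estimator has MISE at most $\{1+o(1)\}\log n/\{\pi^2(\alpha-1)n\}$. For unbounded densities of gamma type, with $\frac12<\alpha<1$ and the class known, the minimax rate is the square of the convolution rate.

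The earlier exact constants for analytic classes that we know of concern functions without real singular points, chiefly those that are entire or analytic in a strip. See Ibragimov and Khasminskii (1982), Golubev and Levit (1996), Schipper (1996) and Guerre and Tsybakov (1998). Ibragimov (2001) found rates for functions analytic in a neighborhood of a known closed interval. Wavelet thresholding adapts to singularities, at polynomial rates governed by the order of the wavelet [Donoho, Johnstone, Kerkyacharian and Picard (1996)]. Bounds of the form $n^{-1}(\log n)^c$ can be had by combining model selection [Barron, Birgé and Massart (1999)] with splines of variable degree [DeVore and Scherer (1980)], but this gives neither constants nor lower bounds. The general kernel selection theorem of Lerasle, Magalhães and Reynaud-Bouret (2016) has a remainder at least as large as the risks studied here.

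Several ideas are borrowed. The kernel is a reproducing kernel of the kind studied by de Branges (1968), and its rational part is that of the Takenaka–Malmquist system. Its variance formula is familiar in system identification [Ninness, Hjalmarsson and Gustafsson (1999)]. The placement of poles by potential theory goes back to Walsh (1969); see also Fisher and Micchelli (1980). Clustering at a singularity is due to Newman (1964), and the tapering of clusters is explained by Trefethen, Nakatsukasa and Weideman (2021). The use of concentration inequalities for selecting projections follows Birgé and Massart (1997).

Section 2 defines the kernels and the classes. Section 3 gives the minimax results, Section 4 treats cross validation, and Section 5 contains the proofs.

## 2. The setting

Let $X_1,\dots,X_n$ be independent with density $f\in L^2(\mathbb R)$. Write $\|\cdot\|$ for the $L^2$ norm and $\mathbb H$ for the open upper half-plane.

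An *assignment* consists of a number $T\ge0$ and integer *orders* $m(a)\ge0$, $a\in\mathbb H$, of which finitely many are nonzero. We identify it with the function

$$
B(z)=e^{iTz}\prod_a\Big(\frac{z-a}{z-\bar a}\Big)^{m(a)} .
$$

On the real line $B$ is a constant multiple of $e^{i\Theta}$, where

$$
\Theta'(x)=T+\sum_a m(a)p(x,a),\qquad p(x,a)=\frac{2\operatorname{Im}a}{|x-a|^2}.
$$

The kernel and the estimator are

$$
K_B(x,x')=\frac{\sin\{\Theta(x)-\Theta(x')\}}{\pi(x-x')},\qquad
\hat f_B(x)=\frac1n\sum_{j=1}^nK_B(x,X_j). \tag{2.1}
$$

If $m\equiv0$, this is the sinc estimator with bandwidth $1/T$. In general $1/\Theta'(x)$ acts as a local bandwidth. A classical kernel of order $m$ reproduces $1,x,\dots,x^{m-1}$. The kernel $K_B$ reproduces $(x-a)^{-1},\dots,(x-a)^{-m(a)}$ for every $a$, which is why we call $m(a)$ its order at $a$.

Let $H^2$ be the Hardy space of $\mathbb H$. The space $H^2\ominus BH^2$ has reproducing kernel $i\{1-B(x)\overline{B(x')}\}/\{2\pi(x-x')\}$, and adding the complex conjugate gives $K_B$. Hence $K_B$ is the reproducing kernel of the space $\mathcal S_B$ of real $L^2$ functions orthogonal to $BH^2$. These spaces grow with $T$ and $m$, and $K_B(x,x)=\Theta'(x)/\pi$.

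Let $f_B$ be the projection of $f$ on $\mathcal S_B$, and put $\beta_B=\|f-f_B\|$. Let $Pf(a)=(2\pi)^{-1}\int p(x,a)f(x)\,dx$ be the Poisson integral of $f$. Then

$$
\mathrm{MISE}(B)=E\|\hat f_B-f\|^2=\beta_B^2+n^{-1}(V_B-\|f_B\|^2), \tag{2.2}
$$

where

$$
V_B=\int K_B(x,x)f(x)\,dx=\frac T\pi+2\sum_am(a)Pf(a),\qquad
\beta_B^2=2\sup_{u\in H^2,\ \|u\|\le1}\Big|\int fBu\Big|^2. \tag{2.3}
$$

Next we describe the densities. Let $\Omega\ne\mathbb C$ be an open set, symmetric about the real axis, such that $S=\mathbb R\setminus\Omega$ is finite. Put $\rho(z)=\min\{1,\operatorname{dist}(z,S)\}$. We assume the following throughout.

**(A1)** There is $c_0>0$ such that $|\operatorname{Im}z|\ge c_0\rho(z)$ for all $z\notin\Omega$.

**(A2)** Every component of $\Omega$ meets $\mathbb R$. Its complement in the Riemann sphere has finitely many components, none of which is a single finite point.

Condition (A1) says that $\Omega$ contains a sector on each side of each singular point and a half-strip at each end of the line. No smoothness of the boundary is required.

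For $\alpha>\frac12$, $b>1$ and $M>0$, let $\mathcal F=\mathcal F(\Omega,\alpha,b,M)$ be the class of probability densities that extend analytically from $\mathbb R\setminus S$ to $\Omega$ and satisfy

$$
|f(z)|\le M\rho(z)^{\alpha-1}(1+|z|)^{-b},\qquad z\in\Omega. \tag{2.4}
$$

A density may vanish identically on some components. If $S$ is empty, then $\rho\equiv1$ and we take $\alpha=2$. Each density named in Section 1, if square integrable, lies in such a class with $\Omega=\{x+iy:|y|<c\rho(x)\}$ and $c$ small. For the gamma density, $\alpha$ is the shape parameter.

## 3. MISE analysis

Let $F=\mathbb H\setminus\Omega$. For $z\in\mathbb H$, let $\omega(z)$ be the probability that planar Brownian motion started at $z$ reaches $F$ before $\mathbb R$. For $x\in\mathbb R\setminus S$ put $\nu(x)=\lim_{y\downarrow0}\omega(x+iy)/y$. Define

$$
\mathcal R_n(f)=\frac1{2\pi n}\int f(x)\nu(x)\log_+\{n\rho(x)\}\,dx,\qquad
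r_n=\begin{cases}n^{-1}\log n,&\alpha>1,\\ n^{-1}(\log n)^2,&\alpha=1,\\ n^{-(2\alpha-1)/\alpha},&\frac12<\alpha<1.\end{cases}
$$

We shall see that $0<\nu\le C/\rho$. So for $\alpha\ge1$ we have $\mathcal R_n(f)=O(r_n)$ uniformly on $\mathcal F$.

For $f_0\in\mathcal F$, let $\mathcal N_n(f_0)$ be the set of densities $f_0(1+h)$ with $h$ analytic in $\Omega$ and $|h|\le1/\log n$ there. For $n\ge3$ this neighborhood lies in $\mathcal F(\Omega,\alpha,b,2M)$.

**Theorem 3.1.** *Let $\alpha\ge1$.*

(a) *There are assignments $B_n$, depending only on $n$ and the class, such that $\mathrm{MISE}(B_n)\le\mathcal R_n(f)+o(r_n)$ uniformly in $f\in\mathcal F$.*

(b) *For every $f_0\in\mathcal F$, with the infimum taken over all estimators,*

$$
\inf_{\tilde f}\ \sup_{f\in\mathcal N_n(f_0)}E\|\tilde f-f\|^2=\mathcal R_n(f_0)+o(r_n).
$$

**Remark 3.1.** If $\alpha>1$, then $\mathcal R_n(f)\sim(2\pi n)^{-1}(\log n)\int f\nu$. For the strip $|\operatorname{Im}z|<\gamma$ we have $\nu=1/\gamma$, which gives the classical value $\log n/(2\pi\gamma n)$. For a component equal to the sector $|\arg z|<\theta$ we have $\omega=\theta^{-1}\arg z$ and $\nu(x)=1/(\theta x)$.

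**Remark 3.2.** Let $\alpha=1$. Suppose that near each $s\in S$ the set $\Omega$ consists of two disjoint sectors about the real axis, with half-angles $\theta_s^+$ and $\theta_s^-$. Then $\nu(x)\sim1/(\theta_s^\pm|x-s|)$ as $x\to s\pm$. If $f$ has one-sided limits at these points, it follows that

$$
\mathcal R_n(f)=\frac{(\log n)^2}{4\pi n}\Big[\sum_{s\in S}\Big\{\frac{f(s+)}{\theta_s^+}+\frac{f(s-)}{\theta_s^-}\Big\}+o(1)\Big].
$$

**Remark 3.3.** The proof shows where the order should go. The function $\omega$ is the Green potential in $\mathbb H$ of a measure $\mu$ on $F$, its equilibrium measure. Apart from truncation, rounding and terms of smaller order, $B_n$ distributes order according to $\frac12\log_+(n\operatorname{Im}a)\,\mu(da)$.

The remaining values of $\alpha$ correspond to unbounded densities.

**Theorem 3.2.** *Let $\frac12<\alpha<1$.*

(a) *There are assignments $B_n$, depending only on $n$ and the class, such that $\sup_{f\in\mathcal F}\mathrm{MISE}(B_n)=O(r_n)$.*

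(b) *Suppose that some $f_0\in\mathcal F$ satisfies $f_0(x)\ge c|x-s|^{\alpha-1}$, with $c>0$, in a one-sided neighborhood of some $s\in S$. Then the minimax MISE over $\mathcal F(\Omega,\alpha,b,2M)$ is of exact order $r_n$.*

## 4. Cross validation

The assignments of Section 3 depend on $\Omega$, and need the singular points to be known very precisely. We now choose the assignment by the criterion of Rudemo (1982) and Bowman (1984),

$$
\mathrm{CV}(B)=\|\hat f_B\|^2-\frac2{n(n-1)}\sum_{j\ne k}K_B(X_j,X_k).
$$

Put

$$
q=\lceil\log\log n\rceil,\qquad \eta=e^{-q^2},\qquad D=\frac{q^4n}{(\log n)^2},\qquad
\Gamma_q=\{e^{k/q}(l/q+i):k,l\in\mathbb Z\}.
$$

The list $\mathcal L_n$ consists of the assignments for which $T$ is an integer, $\sup\Theta'\le D$, and $m$ is a sum of the following three parts. Each order chosen below is an integer between $0$ and $(\log n)^2$.

(i) One common order at the points $j+i$ with $j\in\mathbb Z$ and $R\le|j|\le n$, for some integer $1\le R\le q$.

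(ii) Orders at no more than $q^5$ points $a\in\Gamma_q$ with $|a|\le q$ and $\operatorname{Im}a\ge\eta^2$.

(iii) At most $q$ *clusters*. A cluster has a center $s\in n^{-1}\mathbb Z\cap[-q,q]$. It gives orders to the points $a\in\Gamma_q$ with $n^{-1}\le\operatorname{Im}a<\eta^2$ and $|a-s|\le q\operatorname{Im}a$. It must also give the order $\lceil(\log n)^{3/2}\rceil$ to its *guard* $s^\circ+i\eta^2$, where $s^\circ=\eta^2\lfloor s/\eta^2\rfloor$.

The list is finite and depends only on $n$. Let $\hat B$ minimize CV over $\mathcal L_n$, and write $\hat f=\hat f_{\hat B}$. Put $w_n(f)=\sup\{|f(x)-f(x')|:|x-x'|\le2\eta\}$.

**Theorem 4.1.** *For all $\varepsilon,M>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and every density $f\le M$,*

$$
E\|\hat f-f\|^2\le(1+\varepsilon)\min_{B\in\mathcal L_n}\mathrm{MISE}(B)+\frac{C(\log\log n)^{14}\{1+w_n(f)\log n\}}n .
$$

**Theorem 4.2.** *For every class $\mathcal F(\Omega,\alpha,b,M)$ with $\alpha\ge1$, uniformly over the class,*

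$$
E\|\hat f-f\|^2\le\mathcal R_n(f)+o(r_n).
$$

*Consequently $\hat f$ attains the local minimax risk of Theorem 3.1(b) at every member of every such class.*

**Remark 4.1.** Since $\hat f$ does not depend on $\Omega$, we may optimize over $\Omega$ for a given density. For the gamma density take the sectors $|\arg(\pm z)|<\theta$ and let $\theta\uparrow\pi/2$. This gives

$$
\limsup_{n\to\infty}\frac{E\|\hat f-f\|^2}{r_n}\le
\begin{cases}1/\{\pi^2(\alpha-1)\},&\alpha>1,\\ 1/(2\pi^2),&\alpha=1,\end{cases}
$$

where, as everywhere in this paper, the gamma density has unit scale.

There can be a gain even without real singular points. For the Cauchy density, remove small discs about $\pm i$ from the plane. As the discs shrink, $\int f\nu\to0$, so $\hat f$ has MISE $o(n^{-1}\log n)$. The best convolution kernel has MISE asymptotic to $\log n/(2\pi n)$.

**Remark 4.2.** A search over $n$ possible centers would ordinarily cost $n^{-1}\log n$, which is the size of the whole risk when $\alpha>1$. The guards remove this cost. Where $f$ is not small, a guard adds more variance than the search can recover by chance. Where $f$ is small, both the guard and the search are cheap.

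**Remark 4.3.** Negative values can be removed, in the manner of Glad, Hjort and Ushakov (2003). Project $\hat f$ in $L^2$ on the closed convex set of nonnegative functions with integral at most 1. This cannot increase the error. Spreading any missing mass over an interval of length $n^2$ then moves the estimate by at most $1/n$ in norm. So Theorem 4.2 also holds for an estimator that is a density.

**Remark 4.4.** We do not prove that cross validation attains the rate of Theorem 3.2. The optimality in Theorem 4.2 is minimax over neighborhoods, and an individual density may be estimated faster. Finally, the results are asymptotic and the list is large. We make no claim about moderate samples or about fast minimization of CV.

## 5. Proofs

Write $z=x+iy$. The constants $c,C>0$ do not depend on $n$ or on the member of the class. They may depend on parameters already fixed, unless we say otherwise. For the standard potential theory used, see Ransford (1995) and Garnett and Marshall (2005).

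### Preliminaries

Let $d$ be the distance in $\mathbb H$ for the metric $|dz|/y$. It satisfies $d(z,a)\ge|\log(y/\operatorname{Im}a)|$. The Green function of $\mathbb H$ is

$$
g(z,a)=\log\Big|\frac{z-\bar a}{z-a}\Big|=G\{d(z,a)\},\qquad G(u)=-\log\tanh(u/2),
$$

and

$$
\frac{2y\operatorname{Im}a}{|z-\bar a|^2}\le g(z,a)\le\frac{2y\operatorname{Im}a}{|z-a|^2},\qquad
-\log|B(z)|=Ty+\sum_am(a)g(z,a). \tag{5.1}
$$

Let $W=\{z\in\mathbb H:d(z,F)\le1\}$.

**Lemma 5.1.** *Fix $R>0$.*

(a) *$\omega(z)\to1$ as $d(z,F)\to0$, uniformly in $|z|\le R$.*

(b) *There is a measure $\mu$ on $F$ with $\omega(z)=\int g(z,a)\,d\mu(a)$ and $\nu(x)=\int p(x,a)\,d\mu(a)$.*

(c) *On $W$ we have $\rho(z)\le Cy$. The horizontal section of $W\cap\{|z|\le R\}$ at height $y$ has length at most $Cy$. Each layer $\{z\in W:|z|\le R,\ v\le y<ev\}$, $v>0$, has $\mu$-measure at most $C$ and contains at most $Cq^2$ points of $\Gamma_q$, for every integer $q\ge1$.*

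(d) *$0<\nu\le C/\rho$. For each $\varepsilon>0$ there is $\kappa\in(0,1)$ with the following property. If $I$ is a closed interval with $0<|I|\le\kappa\min_I\rho$, then $I\times[-|I|,|I|]\subset\Omega$, and*

$$
\omega(x+iy)\ge(1-\varepsilon)\,y\max_I\nu\qquad(x\in I,\ 0<y<|I|).
$$

*Proof.* (a) Let $z$ lie in a component $U$ of $\Omega$, at distance $\delta y$ from its boundary, with $\delta$ small. The set $\Omega$ has finitely many components. So by (A2) the nearest boundary point belongs to a continuum outside $U$ whose diameter is bounded below. This continuum reaches distance $\min(y/2,c)$ from $z$. Beurling's projection theorem gives $1-\omega(z)\le C\delta^{1/2}$.

(b) By (a), $\omega$ is continuous. It is harmonic off $F$ and takes its maximum value 1 on $F$, so it is superharmonic. It tends to zero on $\mathbb R\setminus S$, so its greatest harmonic minorant is zero. The Riesz decomposition gives $\mu$. The formula for $\nu$ follows from (5.1), Fatou's lemma and dominated convergence.

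(c) If $a\in F$ and $d(z,a)\le1$, then $\operatorname{Im}a\le ey$ and $|z-a|\le2y$. So (A1) gives $\rho(z)\le(e/c_0+2)y$. Thus points of $W$ with small $y$ lie within $Cy$ of $S$. This bounds the sections, and shows that each layer is covered by a bounded number of hyperbolic unit discs. Such a disc contains $O(q^2)$ points of $\Gamma_q$. Its $\mu$-measure is at most $1/G(1)$, because $\omega\le1$ at its center.

(d) Our assumptions imply that $F$ is nonempty, so $\mu\ne0$ and $\nu>0$. By (A1), $\Omega$ contains the closed disc of radius $r=c\rho(x_0)$ about any $x_0\in\mathbb R\setminus S$. The odd extension of $\omega$ is harmonic there. For the unit disc, the difference of the Poisson kernels at $e^{\pm i\varphi}$ is

$$
\frac{4y(1-|z|^2)\sin\varphi}{|e^{i\varphi}-z|^2|e^{-i\varphi}-z|^2}=4y\sin\varphi\,\{1+O(|z|)\},\qquad|z|\le\tfrac12 .
$$

Since $0\le\omega\le1$, we obtain $\nu(x_0)\le C/r$ and $\omega(z)=y\nu(x_0)\{1+O(|z-x_0|/r)\}$. Apply this at a point $x_0$ that maximizes $\nu$ on $I$. ∎

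### Proof of Theorems 3.1(a) and 3.2(a)

*Step 1: the assignment.* Fix $0<\varepsilon<\frac14$. We take $T=0$ and $m=m_1+m_2$, and define $m_2$ first.

Let $R$ be an integer so large that $\rho(z)=1$ for $|z|\ge R$. Let $z\in W$ with $R\le|z|\le n/4$, so that $y\ge c$. At least $(y+1)/2$ integers $j$ have the sign of $x$ and satisfy $|x|+y\le|j|\le|x|+2y+1$. For each of them $R\le|j|\le n$ and $|z-j+i|^2\le5(y+1)^2$. By (5.1),

$$
\sum_{R\le|j|\le n}g(z,j+i)\ge\frac y{5(y+1)}\ge c_1,
$$

where $c_1>0$ depends only on $\Omega$. Put $m_2(j+i)=\lceil c_1^{-1}\log n\rceil$ for $R\le|j|\le n$. Then

$$
|B(z)|\le n^{-1}\qquad(z\in W,\ R\le|z|\le n/4). \tag{5.2}
$$

The sum $\sum_{|j|\ge R}p(x,j+i)$ is uniformly bounded, and tends to zero pointwise as $R\to\infty$. The bound in (2.4) is integrable. We may therefore fix $R$ so that $m_2$ contributes at most $\varepsilon\log n$ to $V_B$, for all $f\in\mathcal F$ and all large $n$.

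By Lemma 5.1(a), choose $0<\delta<\frac12$ so that $\omega\ge1-\varepsilon/2$ on

$$
A=\{z\in\mathbb H:|z|\le R,\ \delta\le d(z,F)\le2\delta\}.
$$

By (5.1), $g(z,a)\le Cg(i,a)$ when $|z|\le R$ and $|a|\ge2R$. Hence there is $R'>1$ such that the restriction $\mu'$ of $\mu$ to $|a|\le R'$ satisfies $\int g(z,a)\,d\mu'(a)\ge1-\varepsilon$ on $A$.

The ratio $G'/G$ is bounded on $[\delta,\infty)$. So for all $q$ at least some $q_0$,

$$
G(u+1/q)\ge(1-\varepsilon)G(u)\quad(u\ge\delta),\qquad e^{1/q}\le1+\varepsilon .
$$

If $\alpha\ge1$, take $q=\lceil\log\log n\rceil$ and $t=(\log n)^2/(qn)$. If $\alpha<1$, take $q=q_0$ and $t=n^{-1/\alpha}$. Let $a^\sharp$ be a point of $\Gamma_q$ nearest to $a$, so that $d(a,a^\sharp)\le1/q$. Put

$$
L(a)=\tfrac12\log_+\frac{\operatorname{Im}a}t,\qquad
\lambda=\frac{1+\varepsilon}{(1-\varepsilon)^2},\qquad
m_1(a')=\Big\lceil\lambda\int_{\{a^\sharp=a'\}}L\,d\mu'\Big\rceil\quad(a'\in\Gamma_q).
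$$

The support of $m_1$ lies in $W\cap\{|z|\le3R',\ y\ge t/e\}$, and so is finite.

*Step 2: the bias.* We have $L(a)\ge L(z)-d(z,a)/2$ and $uG(u)\le Ce^{-u/2}$. Summing over layers shows that $\int d(z,a)g(z,a)\,d\mu'(a)\le C$. Thus, for $z\in A$,

$$
-\log|B(z)|\ge\lambda(1-\varepsilon)\int L(a)g(z,a)\,d\mu'(a)\ge(1+\varepsilon)L(z)-C. \tag{5.3}
$$

Let $\zeta(z)=\min[1,\{d(z,F)/\delta-1\}_+]$. This function vanishes near $F$ and equals 1 near each point of $\mathbb R\setminus S$. Its gradient is at most $1/(\delta y)$, and is supported where $\delta\le d(z,F)\le2\delta$.

In (2.3) it suffices to consider rational $u$, since these are dense in $H^2$. Green's formula gives

$$
\int_{\mathbb R}fBu\,dx=2i\iint_{\mathbb H}fBu\,\bar\partial\zeta\,dx\,dy .
$$

Indeed, by (2.4), small semicircles about $S$ and large semicircles about the origin contribute nothing in the limit. We use the standard bounds $|u(z)|\le(4\pi y)^{-1/2}$ and $\int|u(x+iy)|^2dx\le1$.

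On $|z|>R$, apply (5.2), the bound $|B|\le1$, and the Cauchy–Schwarz inequality on horizontal lines. This part of the integral is at most

$$
C\int_c^\infty\{n^{-1}(1+y)^{1/2-b}+(n+y)^{1/2-b}\}\frac{dy}y=O(n^{-1/2}).
$$

On $A$ we have $\min(1,y)\le\rho(z)\le Cy$, so $|f(z)|\le Cy^{\alpha-1}$. By (5.3) and Lemma 5.1(c), this part is at most

$$
C\int_0^Ry^{\alpha-3/2}\min\{1,(t/y)^{(1+\varepsilon)/2}\}\,dy .
$$

Put $\gamma=\min(\alpha-1,\varepsilon/4)$. Since $-\frac12<\gamma<\varepsilon/2$, the last expression is $O(t^{1/2+\gamma})$. Therefore

$$
\beta_B^2\le C(t^{1+2\gamma}+n^{-1}). \tag{5.4}
$$

This is $o(r_n)$ if $\alpha\ge1$, and $O(r_n)$ if $\alpha<1$.

*Step 3: the variance.* We have $f\le M\rho^\gamma$ on $\mathbb R$. For $a$ in a bounded set with $\rho(a)\le C\operatorname{Im}a$, it follows that

$$
Pf(a)\le C(\operatorname{Im}a)^\gamma. \tag{5.5}
$$

For $\gamma\ge0$ this follows from $\rho(x)\le C|x-a|$. For $\gamma<0$ it holds because the Poisson integral of $|x-s|^\gamma$ is at most $C(\operatorname{Im}a)^\gamma$.

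By Harnack's inequality, $Pf(a^\sharp)\le(1+\varepsilon)Pf(a)$. Hence

$$
V_B\le\varepsilon\log n+2\sum_{m_1(a')>0}Pf(a')+2\lambda(1+\varepsilon)\int L\,Pf\,d\mu'. \tag{5.6}
$$

If $\alpha<1$, summing (5.5) over layers bounds the last two terms by $C\sum_{k\ge0}(k+1)(te^k)^{\alpha-1}=O(nr_n)$. With (2.2) and (5.4), this proves Theorem 3.2(a).

Now let $\alpha\ge1$. The sum in (5.6) is $O(q^2)$ if $\alpha>1$, and $O(q^2\log n)$ if $\alpha=1$. In both cases it is $o(nr_n)$. Since $t\ge1/n$ for large $n$,

$$
2L(a)\le\log_+\{n\rho(x)\}+\log_+\{\operatorname{Im}a/\rho(x)\}.
$$

Lemma 5.1(b) now gives

$$
2\int L\,Pf\,d\mu'\le n\mathcal R_n(f)+\frac1{2\pi}\int_{\operatorname{Im}a>t}\int f(x)p(x,a)\log_+\frac{\operatorname{Im}a}{\rho(x)}\,dx\,d\mu'(a).
$$

If $\alpha>1$, the double integral is at most $\int f\nu\log(R'/\rho)\le C$. If $\alpha=1$, the inner integral is bounded, because $p(x,a)\le2/\operatorname{Im}a$ and $\int\log_+(v/|x-s|)\,dx=2v$. There are $O(\log n)$ layers, so the double integral is then $O(\log n)$. In both cases we conclude that, uniformly on $\mathcal F$,

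$$
\beta_B^2+\frac{V_B}n\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\mathcal R_n(f)+\varepsilon r_n+o(r_n). \tag{5.7}
$$

Letting $\varepsilon$ tend to zero sufficiently slowly with $n$ proves Theorem 3.1(a). ∎

### Proof of Theorem 3.1(b)

The upper bound follows from part (a), applied with $2M$, because $\mathcal R_n(f)\le(1+1/\log n)\mathcal R_n(f_0)$ on $\mathcal N_n(f_0)$. For the lower bound we need bounded analytic functions that are close to localized sines and cosines. The correction of periods in the next proof is a classical device; compare Widom (1969).

**Lemma 5.2.** *Fix $R>0$ and $0<\varepsilon<\frac14$, and take $\kappa$ from Lemma 5.1(d). There are $k_0\ge1$ and $C$ with the following property. Let $I\subset[-R,R]$ satisfy $0<|I|\le\kappa\min_I\rho$, let $L>0$, and let $k\ge k_0$ be an integer with*

$$
\tau=2\pi k/|I|\le(1-2\varepsilon)L\max_I\nu .
$$

*Let $\phi(z)$ be $(2/|I|)^{1/2}\cos\tau z$ or $(2/|I|)^{1/2}\sin\tau z$. Then there is a function $h$, analytic in $\Omega$ and real on $\mathbb R\setminus S$, with*

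$$
\sup_\Omega|h|\le C|I|^{-1/2}e^L,\qquad\|h-\phi1_I\|\le3\varepsilon .
$$

*Proof.* Let $U$ be the component of $\Omega$ containing $I$. It is symmetric about the real axis. Extend $\omega$ to a harmonic function on $U$ that is odd in $y$.

Let $E_1,\dots,E_J$ be the components of the complement of $U$ in the sphere that do not contain $\infty$. By (A2) there is a conformal map $\psi_j$ of the complement of $E_j$ onto the unit disc, with $\psi_j(\infty)=0$. The conjugate of $\log|\psi_j|$ has period $-2\pi$ around $E_j$, and zero around the other $E_l$. So we can choose $l_j\in[0,1)$ for which all conjugate periods of $L\omega+\sum l_j\log|\psi_j|$ lie in $2\pi\mathbb Z$. This function is then $\log|\Phi|$ for an analytic $\Phi$ without zeros on $U$. Each $|\psi_j|$ is at most 1 and is bounded below on bounded sets. Hence

$$
|\Phi|\le e^{L\omega}\ \text{on }U,\qquad|\Phi|\ge ce^{L\omega}\ \text{on }U\cap\{|z|\le R+1\},
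$$

with $c$ independent of $L$.

On the square $Q=I\times(0,|I|)$, Lemma 5.1(d) gives $L\ge L\omega(z)\ge(1+\varepsilon)\tau y$. Choose a smooth function $0\le\zeta\le1$, even in $y$ and supported in $I\times(-|I|,|I|)$, with $|\nabla\zeta|\le C/|I|$. We require $\zeta=1$ on $I$, except on a subset of length $\varepsilon^2|I|$. Put

$$
v=1_Q\,\frac{\phi\,\bar\partial\zeta}\Phi,\qquad u(z)=\frac{\Phi(z)}\pi\iint_Q\frac{v(z')}{z-z'}\,dx'dy' .
$$

Then $|v(z)|\le C|I|^{-3/2}e^{-\varepsilon\tau y}$, and $\bar\partial u=1_Q\,\phi\,\bar\partial\zeta$ in the sense of distributions. Define

$$
h(z)=\zeta(z)\phi(z)-u(z)-\overline{u(\bar z)}\quad\text{on }U,
$$

and $h=0$ on the other components. Since $\bar\partial h=0$, this function is analytic. It is real on the axis.

Each of the three terms is at most $C|I|^{-1/2}e^L$. On $U\cap\mathbb R$ we have $|\Phi|\le1$. The function $x\mapsto1/(x-z')$ has norm $(\pi/y')^{1/2}$. So Minkowski's inequality gives

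$$
\|u1_U\|\le C|I|^{-1/2}\int_0^\infty y^{-1/2}e^{-\varepsilon\tau y}\,dy\le Ck^{-1/2}.
$$

Choose $k_0$ to make this at most $\varepsilon/2$. Since $\|\zeta\phi-\phi1_I\|\le\sqrt2\,\varepsilon$, the lemma follows. ∎

We return to the theorem. Fix a large $R$. Let $\mathcal X$ be the set of $x\in[-R,R]$ with $\rho(x)\ge1/R$ if $\alpha>1$, or with $\rho(x)\ge n^{-1+1/R}$ if $\alpha=1$. By (2.4) and $\nu\le C/\rho$, the complement of $\mathcal X$ contributes at most $\{\varepsilon_R+o(1)\}r_n$ to $\mathcal R_n(f_0)$, where $\varepsilon_R\to0$ as $R\to\infty$.

Fix $\varepsilon$ and $\kappa$ as in Lemma 5.2. Divide $\mathcal X$ into intervals $I$ with $\kappa/4\le\int_Idx/\rho\le\kappa/2$. On each of them $\rho$ varies by a factor of at most 2, and $\frac14\kappa\min_I\rho\le|I|\le\kappa\min_I\rho$. There are $O(nr_n/\log n)$ intervals. Put

$$
L_I=\tfrac12\log(n|I|)-5\log\log n .
$$

Then $L_I\sim\frac12\log\{n\rho(x)\}$, uniformly in $I$ and $x\in I$.

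List as $e_1,\dots,e_N$ all the functions $\phi1_I$ allowed by Lemma 5.2 with $L=L_I$, and let $h_1,\dots,h_N$ be the corresponding analytic functions. The $e_j$ are orthonormal. Also

$$
N\le C\log n\int_{\mathcal X}\frac{dx}\rho\le C_Rnr_n,
$$

where $C_R$ does not depend on $\varepsilon$. Pairing sines with cosines, we have on $I$

$$
\sum_je_j(x)^2\ge\pi^{-1}(1-2\varepsilon)L_I\nu(x)-2(k_0+1)/|I| .
$$

Since $f_0\le M$, the numbers $v_j=\int f_0e_j^2$ therefore satisfy

$$
n^{-1}\sum_jv_j\ge(1-2\varepsilon)\mathcal R_n(f_0)-\{\varepsilon_R+o(1)\}r_n. \tag{5.8}
$$

Put $\tilde h_j=h_j-\int f_0h_j$, and consider

$$
f_\theta=f_0\Big(1+\sum_j\theta_j\tilde h_j\Big),\qquad|\theta_j|\le n^{-1/2}\log n .
$$

By Lemma 5.2, the sum is $O\{N(\log n)^{-4}\}=O\{(\log n)^{-2}\}$ on $\Omega$. Thus $f_\theta\in\mathcal N_n(f_0)$ for large $n$. Give the $\theta_j$ independent cosine-squared priors on their ranges. Each prior has Fisher information $\pi^2n/(\log n)^2$.

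We use the van Trees inequality [Gill and Levit (1995)]. For an affine function of a scalar parameter, it bounds the Bayes mean squared error below by the squared slope divided by the sum of the prior information and the mean sample information. Apply it to $\int f_\theta e_j$ as a function of $\theta_j$, conditionally on the other coordinates.

Write $b_j=\int f_0e_j$. In the rest of this proof $C$ depends only on $M$. The slope is

$$
s_j=\int f_0\tilde h_je_j\ge v_j-b_j^2-C\varepsilon .
$$

The information in one observation is at most $(1-1/\log n)^{-1}\int f_0h_j^2$. So for large $n$ the denominator is at most $n(v_j+C\varepsilon)$. Using $s^2/v\ge2s-v$, we see that the Bayes risk for this coefficient is at least $(v_j-2b_j^2-C\varepsilon)/n$.

Bessel's inequality gives $\|\tilde f-f_\theta\|^2\ge\sum_j\{\int(\tilde f-f_\theta)e_j\}^2$ and $\sum b_j^2\le M$. By (5.8), every estimator has Bayes risk at least

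$$
(1-2\varepsilon)\mathcal R_n(f_0)-\{\varepsilon_R+CC_R\varepsilon+o(1)\}r_n .
$$

Let $n\to\infty$, then $\varepsilon\to0$, and then $R\to\infty$. ∎

### Proof of Theorem 3.2(b)

By part (a), only the lower bound is needed. Put $t=n^{-1/\alpha}$, and let $U$ be the component of $\Omega$ on the given side of $s$. By (A2), for large $n$ the complement of $U$ contains a continuum $E$ that lies in $|z-s|\le t$ and joins $s$ to the boundary of that disc.

Let $\psi$ map the unbounded component of the complement of $E$, which contains $U$, conformally onto the unit disc. Normalize it by $\psi(z)\sim\gamma_0/(z-s)$ at infinity, with $\gamma_0>0$. Then $\gamma_0$ is the capacity of $E$, so $\gamma_0\ge t/4$. The Schwarz lemma and Cauchy's estimates give

$$
|\psi(z)|\le\min\Big(1,\frac t{|z-s|}\Big),\qquad
\Big|\psi(z)-\frac{\gamma_0}{z-s}\Big|\le\frac{2t^2}{|z-s|^2}\quad(|z-s|\ge2t).
$$

Put $h(z)=\frac12\{\psi(z)+\overline{\psi(\bar z)}\}$ on $U$, and $h=0$ on the other components. Then $|h(x)|\ge1/256$ for $16t\le|x-s|\le32t$ on the given side. By (2.4),

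$$
\int f_0h^2\le\int f_0|h|\le Ct^\alpha=C/n .
$$

The density $f_1=f_0\{1+\frac12(h-\int f_0h)\}$ lies in $\mathcal F(\Omega,\alpha,b,2M)$. Its chi-squared divergence from $f_0$ is at most $C/n$, while $\|f_1-f_0\|^2\ge ct^{2\alpha-1}=cr_n$. Le Cam's two-point argument completes the proof. ∎

### Proof of Theorem 4.1

Take $\varepsilon<1/16$ and $n$ large. Constants depend only on $\varepsilon$ and $M$.

*Step 1: concentration.* Write $Z(u)=n^{-1}\sum u(X_j)-\int uf$. Let $\mathcal T$ be a closed subspace of $L^2$ with a reproducing kernel whose diagonal $k(x)$ is at most $2D$. Put

$$
\chi(\mathcal T)=\sup Z(u),\qquad\sigma^2(\mathcal T)=\sup\int u^2f,\qquad V(\mathcal T)=\int kf,
$$

the suprema being over the unit ball of $\mathcal T$. On that ball $u^2\le k\le2D$. Also $\sigma^2\le M$ and $E\chi^2\le V/n$.

Bousquet's (2002) form of Talagrand's inequality implies that, for $\delta,\xi>0$, with probability at least $1-e^{-\xi}$,

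$$
\chi\le(1+\delta)E\chi+\sigma(2\xi/n)^{1/2}+2(\delta^{-1}+\tfrac13)(2D)^{1/2}\xi/n .
$$

Hence, for $\xi\ge1$, each of the following holds with probability at least $1-e^{-\xi}$:

$$
n\chi(\mathcal T)^2\le(1+\varepsilon)V(\mathcal T)+C\{\sigma^2(\mathcal T)\xi+D\xi^2/n\}, \tag{5.9}
$$

$$
nZ(u)^2\le C\|u\|^2\{\sigma^2(\mathcal T)\xi+D\xi^2/n\}\quad\text{for a fixed }u\in\mathcal T, \tag{5.10}
$$

$$
\hat V_B:=n^{-1}\sum_jK_B(X_j,X_j)\ge(1-\varepsilon)V_B-CD\xi/n. \tag{5.11}
$$

Here (5.10) is (5.9) for the span of $u$, and (5.11) follows from Bernstein's inequality.

*Step 2: counting.* Fix a representation (i)–(iii) of each $B\in\mathcal L_n$. Its *type* consists of $T$, the parts (i) and (ii), and the guards. Let $B^\circ$ be the assignment formed by these. Call the remaining orders *fine*.

Part (ii) uses at most $q^5$ of $e^{O(q^2)}$ points, each with $e^{O(q)}$ possible orders. Part (i) and the guards have $e^{O(q^3)}$ possibilities. So there are $e^{O(q^7)}$ types for each $T$. A cluster has $O(qn)$ possible centers and $O(q^3\log n)$ points, so $\log|\mathcal L_n|=O(q^5\log n)$. We can therefore choose

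$$
\ell_B=Cq^7+2\log(2+T),\qquad\ell=Cq^5\log n\ge\ell_B,
$$

so that the sum of $e^{-\ell_B}$ over types is at most 1, and $|\mathcal L_n|e^{-\ell}\le1$.

Let $B_*$ minimize MISE on $\mathcal L_n$. In each type fix a member with least bias, and write $B^\dagger$ for that member of the type of $B$. These choices are not random. We have

$$
\|f_B-f_{B^\dagger}\|\le2\beta_B,\qquad\|f_{B^\dagger}-f_{B_*}\|\le\beta_B+\beta_{B_*}. \tag{5.12}
$$

*Step 3: the fine orders.* Let $\mathcal T_B=\mathcal S_{BB^\dagger/B^\circ}\ominus\mathcal S_{B^\circ}$. It contains $\mathcal S_B\ominus\mathcal S_{B^\circ}$. It also contains $f_B-f_{B^\dagger}$, since both terms have the same projection on $\mathcal S_{B^\circ}$.

The diagonal of its reproducing kernel is $\pi^{-1}\sum p(x,a)$, summed with multiplicity over the fine points of $B$ and $B^\dagger$. There are at most $(\log n)^4$ terms. Each fine point has height less than $\eta^2$, and lies within $(q+1)\eta^2\le\eta/2$ of the real part $s^\circ$ of a guard of $B$. So the integral of the diagonal outside the intervals $[s^\circ-\eta,s^\circ+\eta]$ is at most $C\eta(\log n)^4$.

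The Poisson kernel at a guard gives its interval mass at least $\frac12$. On that interval, therefore,

$$
f\le w_n(f)+2Pf(s^\circ+i\eta^2)\le w_n(f)+V_B(\log n)^{-3/2},
$$

by (2.3). It follows that

$$
\sigma^2(\mathcal T_B)\le w_n(f)+V_B(\log n)^{-3/2}+C\eta(\log n)^4. \tag{5.13}
$$

*Step 4: simultaneous bounds.* Fix $\xi>0$. For each type apply, at level $\ell_B+\xi$,

- (5.9) to $\mathcal S_{B^\circ}$;
- (5.10) to $f_{B^\dagger}-f_{B_*}\in\mathcal S_{B^\dagger B_*}$.

For each $B$ apply, at level $\ell+\xi$,

- (5.9) to $\mathcal S_B\ominus\mathcal S_{B^\circ}$;
- (5.10) to $f_B-f_{B^\dagger}\in\mathcal T_B$;
- (5.11).

All these bounds hold together with probability at least $1-5e^{-\xi}$.

Put $\Delta=q^{14}\{1+w_n(f)\log n\}+\xi^2$. We have $T\le\pi V_B$ and $D\ell^2/n=O(q^{14})$. Also $\ell(\log n)^{-3/2}\to0$ and $\ell\eta(\log n)^4\to0$. Using (5.13), we find that for any $\varepsilon'>0$ and all large $n$,

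$$
M(\ell_B+\xi)+\sigma^2(\mathcal T_B)(\ell+\xi)+D(\ell+\xi)^2/n\le\varepsilon'V_B+C_{\varepsilon'}\Delta .
$$

Both $\chi^2$ and $V$ are additive over orthogonal subspaces, and $\chi_B:=\chi(\mathcal S_B)=\|\hat f_B-f_B\|$. Take $\varepsilon'$ small in terms of $\varepsilon$, and use (5.12). On the event above we obtain, for all $B\in\mathcal L_n$,

$$
\begin{gathered}
n\chi_B^2\le(1+2\varepsilon)V_B+C\Delta,\qquad \hat V_B\ge(1-\varepsilon)V_B-C\Delta,\\
2|Z(f_B-f_{B_*})|\le\varepsilon(\beta_B^2+\beta_{B_*}^2+V_B/n)+C\Delta/n .
\end{gathered} \tag{5.14}
$$

*Step 5: conclusion.* The reproducing property gives $\sum_{j,k}K_B(X_j,X_k)=n^2\|\hat f_B\|^2$. Hence

$$
(n-1)\mathrm{CV}(B)=2\hat V_B-(n+1)\|\hat f_B\|^2 .
$$

Since $\|\hat f_B\|^2=\|f\|^2-\beta_B^2+2Z(f_B)+\chi_B^2$, the assignment $\hat B$ minimizes

$$
J(B)=\beta_B^2-2Z(f_B-f_{B_*})-\chi_B^2+\frac{2\hat V_B}{n+1}.
$$

By (5.14),

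$$
J(B)\ge(1-6\varepsilon)(\beta_B^2+V_B/n)-\varepsilon\beta_{B_*}^2-C\Delta/n,
$$

$$
\|\hat f_B-f\|^2=\beta_B^2+\chi_B^2\le(1+2\varepsilon)(\beta_B^2+V_B/n)+C\Delta/n .
$$

Thus, with probability at least $1-5e^{-\xi}$,

$$
(1-8\varepsilon)\|\hat f-f\|^2-J(B_*)-\varepsilon\beta_{B_*}^2\le C\Delta/n .
$$

Integrating this tail bound shows that the left side has expectation at most $Cq^{14}\{1+w_n(f)\log n\}/n$. Finally,

$$
EJ(B_*)=\beta_{B_*}^2-\frac{V_{B_*}-\|f_{B_*}\|^2}n+\frac{2V_{B_*}}{n+1}\le\mathrm{MISE}(B_*)+\frac{2M}n .
$$

Since $\beta_{B_*}^2\le\mathrm{MISE}(B_*)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 4.2

Fix $\varepsilon$ and take the assignment that satisfies (5.7). Round each $s\in S$ to $n^{-1}\mathbb Z$, and add the guard of that center. This does not increase the bias. By (5.5), it increases $V_B$ by $O\{(\log n)^{3/2}\eta^{2\gamma}\}$, which is $o(nr_n)$ both when $\alpha=1$ and when $\alpha>1$. So (5.7) still holds.

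We check that the new assignment belongs to $\mathcal L_n$ for large $n$.

- The part $m_2$ has the form (i).
- By Lemma 5.1(c), the values of $m_1$ are $O(\log n)$, and only $O(q^4)$ points of its support have height at least $\eta^2$. These form part (ii).
- Every other point $a$ of its support has height at least $t/e\ge1/n$, and lies within $C\operatorname{Im}a$ of $S$. It therefore belongs to the cluster of one of the rounded centers.
- We have $p(x,a)\le2/\operatorname{Im}a$, and $\sum_jp(x,j+i)$ is bounded. Summing over layers gives

$$
\sup\Theta'\le C\sum_{k\ge0}\frac{q^2+k}{te^k}+\frac{C(\log n)^{3/2}}{\eta^2}+C\log n=O\Big(\frac{q^3n}{(\log n)^2}\Big),
$$

which is less than $D$ for large $n$.

It remains to show that the remainder in Theorem 4.1 is $o(r_n)$. If $\alpha=1$, this follows from $w_n(f)\le M$.

If $\alpha>1$, Cauchy's estimate on discs of radius $c\rho(x)$ gives $|f'(x)|\le C\rho(x)^{\alpha-2}$. Also $f\le M\rho^{\alpha-1}$. So the members of $\mathcal F$, set equal to zero on $S$, are uniformly Hölder continuous with exponent $\min(\alpha-1,1)$. Hence $w_n(f)\log n\to0$ uniformly, and the remainder is $O(q^{14}/n)=o(r_n)$.

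Combining Theorem 4.1 with (5.7), and letting $\varepsilon\to0$, proves the uniform bound. The last assertion of the theorem follows on applying that bound with $2M$ in place of $M$. ∎
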